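# Exact posterior rates for Dirichlet, Pitman–Yor and finite mixture priors, with application to monotone drifts

Claude

*Autonomous unpublished manuscript*

We study models indexed by a probability measure on $[0,1]^d$ whose statistical distance is equivalent to the Sobolev norm of order $-m$, where $m>d/2$. The priors are Pitman–Yor processes with positive parameters, Dirichlet processes with gamma distributed precision, and finite mixtures with a negative binomial number of atoms. The base density is bounded away from zero and infinity. At every non-singular true measure we determine the logarithm of the prior mass of small balls up to constants, and hence the exact posterior rate. This rate is $n^{-m/(2m+d)}$, without a logarithmic factor, if and only if a Rényi divergence between the base measure and the truth is finite. The finite mixtures attain this rate at singular measures as well. The results apply to signals in white noise, to bounded monotone drifts of ergodic and small-noise diffusions with additive noise, and to Laplace mixtures. At non-singular truths the same divergence decides whether credible balls cover after inflation by a constant, except that for small noise we prove only that its finiteness is sufficient.

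*Keywords:* credible set; Dirichlet process; monotone drift; Pitman–Yor process; rate of convergence; small ball probability

## 1. Introduction

Consider a continuously observed diffusion

$$dX_t=\theta(X_t)\,dt+\sigma_n\,dW_t,\qquad 0\le t\le T_n, \tag{1.1}$$

whose drift is decreasing and is unknown on $[0,1]$. If bounds on the drift are available, we can write $\theta=U-VF_P$, where $U,V$ are constants and $F_P$ is the distribution function of a probability measure $P$. A Bayesian then needs a prior on $P$. The usual choices are the Dirichlet process, the Pitman–Yor process and finite mixtures. The same choice arises whenever a function is modelled as a mixture $\int K(\cdot,x)\,dP(x)$.

Van der Meulen, van der Vaart and van Zanten (2006) proved a general rate theorem for Brownian semimartingale models. For a monotone drift of an ergodic diffusion and an interpolated Dirichlet prior, it gave the rate $T_n^{-1/3}\log T_n$. Their one nonparametric example without a logarithm used a prior on a finite net. They left open whether the logarithms incurred by natural priors are real.

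Later work on mixture priors has similar factors. Salomond (2014) obtains $(\log n/n)^{1/3}$ for monotone densities with compact support, under Dirichlet and finite mixture priors. Jongbloed, van der Meulen and Pang (2021) study the pointwise problem, and Scricciolo (2014) obtains rates up to logarithms for Pitman–Yor mixtures. For Dirichlet mixtures of Laplace densities Gao and van der Vaart (2016) obtain $n^{-3/8}$ up to a logarithm. Rousseau and Scricciolo (2024) reach the minimax rates in that model, again up to logarithms, with a smoothed mixing distribution.

Less is known about credible sets. Martin (2019) reports undercoverage of Dirichlet mixtures in simulations. Chakraborty and Ghosal (2021) prove coverage for a projected posterior. Rousseau and Szabó (2020) prove it for sieve priors after inflation by $\sqrt{\log n}$.

For Gaussian priors the rate question has a complete answer: the concentration function of van der Vaart and van Zanten (2008) gives upper bounds, and also lower bounds (Castillo 2008). We find a counterpart for the discrete priors above, for kernels of finite smoothness. These priors form one family with an index $\alpha<1$. Finite mixtures have $\alpha<0$, Dirichlet processes with gamma precision have $\alpha=0$, and Pitman–Yor processes have $\alpha>0$. Theorem 2.1 states that, at every non-singular $P_0$,

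$$-\log\Pi(\|P-P_0\|\le\varepsilon)\asymp\varepsilon^{-d/m}\log\Big(e+\inf_{\|P-P_0\|\le\varepsilon}J(P)\Big).$$

Here the norm has Sobolev order $-m$, and $J$ is an explicit functional that penalizes small values of the density of $P$.

For the ergodic diffusion of Section 3.3 this gives the following picture, provided $\theta_0'\neq0$ on a set of positive measure.

| Prior | The rate is $T^{-1/3}$ if and only if | Exact rate if $\theta_0$ is constant on a subinterval of $[0,1]$ |
|---|---|---|
| Finite mixture | always | $T^{-1/3}$ |
| Dirichlet, gamma precision | $\int_0^1\log\lvert\theta_0'\rvert>-\infty$ | $(\log\log T/T)^{1/3}$ |
| Pitman–Yor, discount $\alpha$ | $\int_0^1\lvert\theta_0'\rvert^{-\alpha/(1-\alpha)}<\infty$ | $(\log T/T)^{1/3}$ |
| Dirichlet, fixed precision | never | $(\log T/T)^{1/3}$ |

The middle column is also necessary and sufficient for credible balls to cover after inflation by a constant. The constant may depend on the truth. We make no claim that uninflated balls cover, and infinitely smooth kernels are outside our scope.

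The main difficulty is the lower bound on prior mass. The standard argument (Ghosal and van der Vaart 2001) approximates $P_0$ by $k$ atoms and fixes each to polynomial accuracy, at a cost of $k\log k$. We need cost $k$, so most atoms may be fixed only to a constant relative accuracy. Their errors must then cancel at all larger scales, while all weights stay positive. Lemma 4.1 achieves this for an arbitrary measure.

Section 2 contains the general results, Section 3 the examples, and Section 4 the remaining proofs.

## 2. Main result

Fix $d\ge1$ and a real number $m>d/2$. For a signed measure $\lambda$ on $[0,1]^d$ write $\lambda f=\int f\,d\lambda$ and

$$\|\lambda\|=\sup\{\lambda f:\|f\|_{H^m(\mathbb R^d)}\le1\}.$$

Let $B(P,\varepsilon)$ be the set of probability measures on $[0,1]^d$ within distance $\varepsilon$ of $P$. We call $P$ *non-singular* if its absolutely continuous part is not zero.

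Finite measures belong to the Besov space $B^0_{1,\infty}$. By the entropy bounds for Besov embeddings (Edmunds and Triebel 1996: Section 3.3), the signed measures of total variation at most one therefore have covering numbers

$$\log N(\varepsilon)\lesssim\varepsilon^{-d/m}. \tag{2.1}$$

The corresponding rate is $\delta_n=n^{-m/(2m+d)}$, which solves $n\delta_n^2=\delta_n^{-d/m}$.

To define the prior, fix $\alpha<1$ and a probability measure $G$ on $[0,1]^d$ with density bounded away from zero and infinity. Draw $a$ from a fixed gamma distribution. Given $a$, let $(u_j,y_j)$ be the points of a Poisson process with intensity

$$a\,u^{-1-\alpha}e^{-u}\,du\,G(dy).$$

Put $\mu=\sum_ju_j\delta_{y_j}$ and $S=\sum_ju_j$. The prior $\Pi$ is the law of $P=\mu/S$ given $S>0$. It is a mixture of normalized generalized gamma processes (Lijoi, Mena and Prünster 2007), and it depends neither on $n$ nor on $m$.

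- For $\alpha<0$ it has a negative binomial number of atoms, conditioned to be positive, and symmetric Dirichlet weights with parameter $-\alpha$. This is a mixture of finite mixtures (Miller and Harrison 2018).
- For $\alpha=0$ it is the Dirichlet process with gamma precision of Escobar and West (1995).
- For $\alpha>0$, if $a$ has shape $\vartheta/\alpha$ and rate $\Gamma(1-\alpha)/\alpha$, it is the Pitman–Yor process with discount $\alpha$ and strength $\vartheta>0$ (Pitman and Yor 1997: Proposition 21).

For $x\ge0$ let

$$\psi(x)=\begin{cases}0,&\alpha<0,\\ \log_+(1/x),&\alpha=0,\\ x^{-\alpha/(1-\alpha)},&\alpha>0.\end{cases}$$

If $p$ is the density of the absolutely continuous part of $P$, set $J(P)=\int_{[0,1]^d}\psi(p(x))\,dx$. For the true measure $P_0$ define

$$L(\varepsilon)=\log\Big(e+\inf_{P\in B(P_0,\varepsilon)}J(P)\Big),\qquad\varphi(\varepsilon)=-\log\Pi(B(P_0,\varepsilon)).$$

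**Theorem 2.1.**

(i) *There is a constant $C$, depending only on $m$, $d$ and the prior, such that $\varphi(\varepsilon)\le C\varepsilon^{-d/m}L(\varepsilon)$ for every $P_0$ and all $0<\varepsilon<1$.*

(ii) *If $P_0$ is non-singular, there is $c>0$ such that $\varphi(\varepsilon)\ge c\,\varepsilon^{-d/m}L(\varepsilon)$ for all small $\varepsilon$.*

(iii) *If $P_0$ is non-singular, then for all $M,A>0$ there is $\eta>0$ such that, for all small $\varepsilon$,*

$$\sup_{P'\in B(P_0,M\varepsilon)}\Pi(B(P',\eta\varepsilon))\le\exp(-A\varepsilon^{-d/m}).$$

Lemma 4.3 below shows that $L$ is bounded exactly when $J(P_0)<\infty$, and that

$$L(\varepsilon)\le L(t\varepsilon)\le L(\varepsilon)+C\log(1/t),\qquad0<t\le1. \tag{2.2}$$

It also shows that $L(\varepsilon)$ is at most of order $1$, $\log\log(1/\varepsilon)$ or $\log(1/\varepsilon)$, according as $\alpha<0$, $\alpha=0$ or $\alpha>0$. These orders are attained when $P_0$ vanishes on an open subcube.

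The measure $P_0$ is non-singular with $J(P_0)<\infty$ exactly when the Rényi divergence $D_{1/(1-\alpha)}(G\,\|\,P_0)$ is finite. Divergences in this reversed direction are familiar from large deviations of these processes as the precision grows (Lynch and Sethuraman 1987; Feng 2007). Those results concern fixed neighbourhoods, whereas our balls shrink.

Now let $X^n$ be an observation from a dominated model indexed by $P$, and let $\Lambda_n(P)$ be the log-likelihood ratio of $P$ to $P_0$. Probability statements about the data refer to $P_0$.

**Assumption 2.1.** *There are constants $c,C>0$ and random variables $\Delta_n=O_{\Pr}(n\delta_n^2)$ such that, with probability tending to one, for all $P$,*

$$-Cn\|P-P_0\|^2-\Delta_n\le\Lambda_n(P)\le-cn\|P-P_0\|^2+\Delta_n.$$

Let $\hat P_n$ be the posterior mean. Fix a credibility level in $(0,1)$, and let $\hat r_n$ be the smallest radius for which $B(\hat P_n,\hat r_n)$ has at least that posterior mass. Put

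$$\varepsilon_n=\big(L(\delta_n)/n\big)^{m/(2m+d)}.$$

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, and let $M_n\to\infty$.*

(i) *For every $P_0$, $\Pi(\|P-P_0\|>M_n\varepsilon_n\mid X^n)\to0$ in probability, and $\|\hat P_n-P_0\|=O_{\Pr}(\varepsilon_n)$.*

(ii) *If $P_0$ is non-singular, then also $\Pi(\|P-P_0\|\le\varepsilon_n/M_n\mid X^n)\to0$ in probability. In this case the posterior contracts at rate $\delta_n$ if and only if $J(P_0)<\infty$.*

(iii) *If $P_0$ is non-singular and $J(P_0)<\infty$, then $\hat r_n/\delta_n$ and $\delta_n/\hat r_n$ are bounded in probability, and*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\Pr\big(P_0\in B(\hat P_n,M\hat r_n)\big)=1. \tag{2.3}$$

For $\alpha<0$ we have $L=1$. A single finite mixture prior therefore attains the rate $\delta_n$ at every $P_0$ and for every $m>d/2$.

## 3. Special cases

We treat four models. In three of them we also prove a converse to (2.3).

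**Theorem 3.1.**

(i) *Assumption 2.1 holds for every $P_0$ in the models of Sections 3.1–3.4.*

(ii) *In the models of Sections 3.1, 3.3 and 3.4, if $P_0$ is non-singular and $J(P_0)=\infty$, then $\Pr(P_0\in B(\hat P_n,M\hat r_n))\to0$ for every $M<\infty$.*

Part (ii) is proved in Section 4.5. For part (i) we write $\Lambda_n=Z_n-\frac12h_n^2$ and check two properties. The first is

$$\mathrm E\sup_{P\in B(P_0,\varepsilon)}|Z_n(P)|\lesssim\sqrt n\,\varepsilon^{1-d/(2m)},\qquad\varepsilon\ge\delta_n. \tag{3.1}$$

The second is that, with probability tending to one, for all $P$,

$$cn\|P-P_0\|^2-Cn\delta_n^2\le h_n^2(P)\le Cn\|P-P_0\|^2+Cn\delta_n^2. \tag{3.2}$$

These suffice. Summing (3.1) over the radii $2^j\delta_n$ shows that $|Z_n(P)|\le Y_n\,n\delta_n(\|P-P_0\|+\delta_n)$ with $\mathrm EY_n=O(1)$. For any $\eta>0$ this is at most $\eta n\|P-P_0\|^2+(Y_n+Y_n^2/\eta)n\delta_n^2$.

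In the first three models $g=\theta_P-\theta_{P_0}$, and $h_n$ is the Hellinger semimetric of van der Meulen *et al.* (2006).

### 3.1. Signal in white noise

Let $dX_t=\theta_P(t)\,dt+n^{-1/2}dW_t$, where $\theta_P=\int K(\cdot,x)\,dP(x)$ and

$$\|\theta_P-\theta_{P'}\|_2\asymp\|P-P'\|.$$

By integration by parts, this holds for $d=1$, integer $m$ and $K(t,x)=(t-x)_+^{m-1}$, $0\le t\le2$. Thus $m=1$ gives monotone signals and $m=2$ convex ones. In particular, for $m=d=1$,

$$\|P-P'\|\asymp\|F_P-F_{P'}\|_{L^2[0,1]}.$$

We also allow white noise on $\mathbb R^d$ with $\theta_P=K*P$ and $|\hat K(\xi)|\asymp(1+|\xi|)^{-m}$.

Here $h_n^2=n\|g\|_2^2$ and $Z_n=\sqrt n\int g\,dW$. So (3.2) is immediate, and (3.1) follows from (2.1) and Dudley's entropy bound.

### 3.2. Perturbed dynamical system

In (1.1) take $X_0=0$, $\sigma_n=n^{-1/2}$ and $\theta_P=U-VF_P$ with $U>V>0$. Put $c_0=U-V$ and fix the horizon $T>1/c_0$. Here $m=d=1$. The drift need not be continuous.

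The martingale $Z_n=\sqrt n\int_0^Tg(X_t)\,dW_t$ has quadratic variation

$$h_n^2=n\int_0^Tg^2(X_t)\,dt=n^2\int_0^1g^2(x)\mathcal L_T^x\,dx,$$

where $\mathcal L$ is the semimartingale local time. By the Itô–Tanaka formula, $\exp(-2c_0n(X_t-x)_+)+c_0n\mathcal L_t^x$ is a supermartingale. Hence $\mathrm E(\mathcal L_T^x-\mathcal L_t^x\mid\mathcal F_t)\le1/(c_0n)$, and the energy inequality gives $\mathrm E(\mathcal L_T^x)^3\le6/(c_0n)^3$. Lemma 4.4 now yields (3.1).

Fix $c'\in(1/T,c_0)$. Brownian paths are Hölder of order $2/5$. So by Young's inequality, with probability tending to one,

$$c'(t-t')-n^{-3/4}\le X_t-X_{t'}\le2U(t-t')+n^{-3/4},\qquad0\le t'\le t\le T.$$

Divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal intervals. On this event the path crosses each of them and spends a time of exact order $n^{-2/3}$ in it. The oscillations of $g^2$ over the intervals have a uniformly bounded sum. This proves (3.2), because $n\cdot n^{-2/3}=n\delta_n^2$.

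### 3.3. Ergodic diffusion

In (1.1) take $X_0=0$, $\sigma_n=1$, $T_n=n$ and $\theta_P=U-VF_P$ with $0<U<V$. Again $m=d=1$. Since $P_0$ may have atoms at the endpoints, the model contains every non-increasing function from $(0,1)$ to $[U-V,U]$, up to its values at jumps. Outside $[0,1]$ the drift points inwards, so the process is ergodic. This differs from the example of van der Meulen *et al.* (2006), where the diffusion coefficient vanishes at the endpoints and the prior is interpolated and randomly scaled.

We have $h_n^2=\int_0^1g^2(x)\mathcal L_n^x\,dx$. Tanaka's formula gives

$$\sup_x\big(\mathrm E(\mathcal L_t^x)^3\big)^{1/3}\lesssim t+\sqrt t, \tag{3.3}$$

so (3.1) follows from Lemma 4.4. Moreover, $\mathcal L_n^x/n$ converges in probability to the invariant density, uniformly on compact intervals (van Zanten 2003). That density is continuous and positive, which gives (3.2).

Replacing the norm by an equivalent one changes $\hat r_n$ by a bounded factor. Theorems 2.2 and 3.1 therefore have the following consequence.

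**Corollary 3.2.** *In this model, suppose that $\theta_0'\ne0$ on a set of positive Lebesgue measure. The following are equivalent.*

(a) *The posterior contracts at rate $n^{-1/3}$ in $L^2[0,1]$.*

(b) *The $L^2[0,1]$ credible balls around the posterior mean have the coverage property (2.3).*

(c) *$\int_0^1\psi(|\theta_0'(x)|)\,dx<\infty$.*

*If these fail, the coverage tends to zero under every constant inflation.*

For example, for the cubic drift $-(x-\frac12)^3$ on $(0,1)$, a Pitman–Yor prior has these properties exactly when its discount is below $1/3$.

### 3.4. Laplace mixtures

Let $X_1,\dots,X_n$ be a sample from $f_P(y)=\int\frac12e^{-|y-x|}\,dP(x)$, with $P$ on $[0,1]$. Here $d=1$, $m=2$ and $\delta_n=n^{-2/5}$.

The ratio $R_P=f_P/f_{P_0}$ lies in $[1/e,e]$ and is constant on each side of $[0,1]$. Together with Plancherel's formula, this gives

$$\mathrm E(R_P-R_{P'})^2(X_1)\asymp\|f_P-f_{P'}\|_2^2\asymp\|P-P'\|^2.$$

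Thus $h_n^2=-2n\,\mathrm E\log R_P(X_1)$ satisfies (3.2).

Since $f_P''=f_P-P$, the functions $f_P(y)-y^2/2$ are concave and uniformly bounded and Lipschitz on $[0,1]$. The classes $\{R_P\}$ and $\{\log R_P\}$ therefore have entropy $O(\varepsilon^{-1/2})$ in the uniform norm. The bracketing maximal inequality (van der Vaart and Wellner 1996: Corollary 2.7.10 and Lemma 3.4.2) gives (3.1) for the centred sums of both classes.

Mollifying a Lipschitz function at width $t$ bounds the Wasserstein distance by $C(t+\|P-P_0\|/t)$. So whenever $J(P_0)<\infty$, the density is recovered at rate $n^{-2/5}$ and the mixing distribution at Wasserstein rate $n^{-1/5}$, both without logarithms.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

Let $s=m-d/2$, let $h$ be a power of $1/2$, and put $k=h^{-d}$. A *cube* is a dyadic subcube of $[0,1]^d$, with faces assigned so that the generations are nested partitions. Its *size* is its side length divided by $h$. The $k$ cubes of size one are *cells*. Put $\|\lambda\|_h=h^{-s}\|\lambda\|$, so that

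$$\|k(P-P')\|_h=\sqrt k\,h^{-m}\|P-P'\|.$$

Measures are positive unless called signed. Constants $c,C$ may change from line to line. In the next two lemmas and in part (i) they depend only on $m$, $d$ and the prior.

**Lemma 4.1.** *Let $0<\rho\le1$ and $\mu'=\sum_ju_j\delta_{y_j}$, where $(u_j,y_j)$ are the points of a Poisson process on $(0,\infty)\times[0,1]^d$ with intensity $\rho k\,u^{|\alpha|}e^{-2u}\,du\,dy$. For every measure $\nu$ of mass at most $k$,*

$$\Pr\big(\|\mu'-\nu\|_h\le C\sqrt k\big)\ge(\rho/2)^{Ck}.$$

**Lemma 4.2.** *There is a power of two, $b$, with the following property. Let $\nu$ have mass $k$. For each cell $Q$, let $q_Q$ be the minimum of $1$ and the $\nu$-masses of its subcubes of size $1/b$. If a measure $\lambda$ satisfies $\lambda(Q)\le q_Q/2$ for all cells, then there is a measure $\nu'$ such that $\nu'+\lambda$ has mass $k$ and $\|\nu'+\lambda-\nu\|_h\le C\sqrt k$.*

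These are proved in Sections 4.2 and 4.3. We shall often use that $\psi$ is convex and non-increasing, and that $\psi(tx)\le C_t(1+\psi(x))$ for fixed $t>0$.

*Proof of* (i). Choose $P_1\in B(P_0,h^m)$ with $J(P_1)$ within $1$ of the infimum over this ball. Put $\nu=kP_1$ and $\rho=1/(e+J(P_1))$. Jensen's inequality on the subcubes gives

$$\sum_Q\psi(q_Q)\le Ck(1+J(P_1))\le Ck/\rho. \tag{4.1}$$

The event $\rho k\le a\le2\rho k$ has probability at least $\rho^Ce^{-Ck}$. Fix such an $a$. The intensity of $\mu$ dominates that of Lemma 4.1 with $c\rho$ in place of $\rho$. So $\mu=\mu'+\lambda$ with independent summands, where $\mu'$ is as in that lemma.

In a cell $Q$ let $v=(cq_Q)^{1/(1-\alpha)}$. For small $c$, the atoms of $\lambda$ in $Q$ with weight below $v$ have expected total weight at most $q_Q/4$. The expected number of the other atoms is at most

$$C\rho\int_v^\infty u^{-1-\alpha}e^{-u}\,du\le C\rho(1+\psi(q_Q)).$$

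Markov's inequality and independence give

$$\Pr(\lambda(Q)\le q_Q/2)\ge\tfrac12\exp\{-C\rho(1+\psi(q_Q))\}.$$

This includes the case $q_Q=0$, which can occur only for $\alpha<0$. By (4.1), these events hold simultaneously with probability at least $e^{-Ck}$.

Given such a $\lambda$, take $\nu'$ from Lemma 4.2 and apply Lemma 4.1 to it. Altogether, $\|\mu/k-P_1\|\le Ch^m$ with probability at least $\exp(-CkL(h^m))$.

Testing against a function equal to one on $[0,1]^d$ gives $|S/k-1|\le Ch^m$ on this event. For small $h$ it follows that $S>0$ and $\|\mu/S-P_0\|\le Ch^m$. Choose $h^m$ comparable to a small multiple of $\varepsilon$, and use (2.2).

*Regular cells.* From here on $P_0$ is non-singular, and constants may depend on it. Let $\phi$ be a non-zero smooth function with values in $[0,1]$ and support in $(0,1)^d$. Let $\phi_i$ be its copy on the cell $Q_i$.

We have $\|\sum_ic_i\phi_i\|_{H^m}^2\le Ch^{d-2m}\sum_ic_i^2$, directly for integer orders and by interpolation otherwise. By duality,

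$$\frac1k\sum_i(kP\phi_i-kP'\phi_i)^2\le Ch^{-2m}\|P-P'\|^2. \tag{4.2}$$

Let $p_0$ be the density of the absolutely continuous part of $P_0$. The step function with values $k\int\phi_ip_0$ tends to $p_0\int\phi$ in $L^1$. So there is $\kappa>0$ such that, for small $h$, at least $4\kappa k$ cells have $kP_0\phi_i\ge2\kappa$.

For any $P$, at most $\kappa k$ cells have $kP(Q_i)>1/\kappa$. Hence, by (4.2), there is $c_*>0$ such that every $P\in B(P_0,c_*h^m)$ has at least $2\kappa k$ cells with

$$\kappa\le kP\phi_i\le kP(Q_i)\le1/\kappa.$$

We call these cells *regular* for $P$.

Write $Y_i=\mu(Q_i)$. Given $a$, the restrictions of $\mu$ to the cells are independent. Conditioning on $S>0$ changes upper bounds by a constant factor, which we ignore. We also use that the logarithm of a gamma variable of shape $t$ has density at most

$$t^te^{-t}/\Gamma(t)\le t. \tag{4.3}$$

*Proof of* (iii). Choose the smallest $h$ with $c_*h^m\ge M\varepsilon$. Then $k\asymp\varepsilon^{-d/m}$, with constants depending on $M$. For fixed $A'$ we claim that

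$$\omega(\delta):=\sup_{h,\,i,\,z}\ \sup_{a\le A'k}\Pr\big(|\log\mu\phi_i-z|\le\delta\mid a\big)\to0\qquad\text{as }\delta\downarrow0.$$

For $\alpha=0$, $Y_i$ is gamma with shape $aG(Q_i)\le CA'$ and is independent of $\mu\phi_i/Y_i$, so (4.3) applies. For $\alpha<0$ the same argument works conditionally on the number of atoms in $Q_i$, whose mean is at most $CA'$.

For $\alpha>0$, compare $\mu$ on $Q_i$ with the stable random measure obtained by deleting $e^{-u}$ from the intensity. The density of the first law with respect to the second is

$$\exp\{-Y_i+aG(Q_i)\Gamma(1-\alpha)/\alpha\}\le e^{CA'}.$$

Under the stable law, $\log\mu\phi_i$ is a translate of one fixed continuous random variable. This proves the claim.

Now fix $P'\in B(P_0,c_*h^m)$ and suppose $\|P-P'\|\le\eta h^m$. By (4.2), $|kP\phi_i-kP'\phi_i|\le\sqrt\eta$ for all but $C\eta k$ cells. For small $\eta$ and $h$, at least $\kappa k+1$ of the regular cells of $P'$ therefore satisfy $|\log(P\phi_i/P'\phi_i)|\le C\sqrt\eta$. If $i_0$ is one of them, the others satisfy

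$$\big|\log\mu\phi_i-\log\mu\phi_{i_0}-\log(P'\phi_i/P'\phi_{i_0})\big|\le2C\sqrt\eta.$$

Take a union bound over $i_0$ and the set of other cells, and condition on $a$ and $\mu\phi_{i_0}$. This gives

$$\Pi(B(P',\eta h^m))\lesssim e^{-cA'k}+k2^k\omega(2C\sqrt\eta)^{\kappa k}.$$

Choosing first $A'$ large and then $\eta$ small proves (iii).

*Proof of* (ii). Put $K=e^{L(\varepsilon)}$. Part (iii) with $P'=P_0$ gives $\varphi(\varepsilon)\gtrsim\varepsilon^{-d/m}$. So we may assume that $K$ exceeds a large constant, and hence that $\alpha\ge0$. Choose the smallest $h$ with $c_*h^m\ge\varepsilon$.

Let $P\in B(P_0,\varepsilon)$. Apply Lemma 4.2 with $bh$ in place of $h$, with $\nu$ proportional to $P$, and with $\lambda$ uniform of mass $q_Q/2$ on each of the larger cells. After normalization we obtain $P'\in B(P_0,Ch^m)$ with density at least $q_Q/2$ on $Q$. Thus

$$J(P')\le C+\frac Ck\sum_i\psi(kP(Q_i)).$$

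On the other hand, $e+J(P')\ge cK$ by (2.2). Therefore $\sum_i\psi(kP(Q_i))\ge cKk$.

Let $i_0$ be regular for $P$ and put $t=Y_{i_0}$. Since $\kappa\le kt/S\le1/\kappa$, both of the following events occur:

$$E_1=\big\{\#\{i\ne i_0:\kappa^2\le Y_i/t\le\kappa^{-2}\}\ge\kappa k\big\},\qquad E_2=\Big\{\sum_{i\ne i_0}\psi(Y_i/t)\ge cKk\Big\}.$$

Because $a$ has an exponential moment, so does $S$. Hence $\Pr(S>k\log K)\le Ce^{-ck\log K}$, and we may assume $t\le\kappa^{-1}\log K$. Fix $i_0$, condition on $(a,t)$, and put

$$\rho=at^{-\alpha}/k,\qquad\rho_0=K^{-(1-\alpha)/2}.$$

For $\alpha>0$ and $i\ne i_0$, the conditional Laplace transform satisfies

$$-\log\mathrm Ee^{-zY_i/t}\asymp\rho\big((t+z)^\alpha-t^\alpha\big). \tag{4.4}$$

Suppose first that $\rho\le\rho_0$. Then $\Pr(\kappa^2\le Y_i/t\le\kappa^{-2})\le C\rho_0$. For $\alpha=0$ this follows from (4.3). For $\alpha>0$ it follows from (4.4) and Markov's inequality for $1-e^{-Y_i/t}$. Hence $\Pr(E_1)\le2^k(C\rho_0)^{\kappa k}$.

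Suppose next that $\rho>\rho_0$. We claim that

$$\Pr(Y_i/t\le y)\le C\exp\big(-c\,\psi(y)/\sqrt K\big),\qquad y>0.$$

For $\alpha=0$, $Y_i$ stochastically dominates a gamma variable of shape $c\rho_0$. So the probability is at most $C(ty)^{c\rho_0}$, and $t^{c\rho_0}$ is bounded. For $\alpha>0$, (4.4) bounds it by $\exp(zy-c\rho_0z^\alpha+c\rho_0t^\alpha)$. The last term is bounded, and we take $z=(c\rho_0/2y)^{1/(1-\alpha)}$.

The claim gives $\mathrm E\exp(c\psi(Y_i/t)/\sqrt K)\le C$ for a smaller $c$. Hence $\Pr(E_2)\le C^k\exp(-ck\sqrt K)$.

For large $K$ both cases give a bound $e^{-ck\log K}$. Summing over $i_0$ completes the proof. □

### 4.2. Proof of Lemma 4.1

Let $\mathcal P$ be the space of polynomials of degree at most $r=\lceil m\rceil$, and let $D$ be its dimension. We use three classical facts.

First, a measure on a cube can be replaced by at most $D$ atoms in that cube without changing its integrals of $\mathcal P$. This is Tchakaloff's theorem (Bayer and Teichmann 2006).

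Second, suppose $\pi\in\mathcal P$ has $\sup_Q|\pi|=1$ on a cube $Q$ of side $t$. Then $|\nabla\pi|\le C/t$ on $Q$. Moreover, the set $\{|\pi|\le z\}$ fills at most a fraction $Cz^{1/r}$ of $Q$ (Brudnyi and Ganzburg 1973).

Third, fix $0<\beta<\min(s,1)$. For a signed measure $\lambda$ on the closure of such a cube, put

$$[\lambda]_Q=\sup\big\{\lambda f:\ |f|\le1,\ |f(x)-f(y)|\le(|x-y|/t)^\beta\big\}.$$

This is at most the total variation of $\lambda$. If $Q$ runs over cubes of size $\ell$ and each $\lambda_Q$ annihilates $\mathcal P$, then

$$\Big\|\sum_Q\lambda_Q\Big\|_h\le C\ell^s\Big(\sum_Q[\lambda_Q]_Q^2\Big)^{1/2}. \tag{4.5}$$

Indeed, polynomial approximation (Dupont and Scott 1980), the embedding $H^m\subset C^\beta$ and scaling give $|\lambda_Qf|\le C(\ell h)^s[\lambda_Q]_Q|f|_{H^m(Q)}$. The squares of the Sobolev seminorms sum to at most $C\|f\|_{H^m}^2$. For the *root* $[0,1]^d$, the embedding alone gives (4.5), with no condition on polynomials.

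*Step 1: choosing the atoms.* We start from an adaptive partition in the manner of Birman and Solomjak (1967). Call a cube of size $\ell$ *heavy* if $\nu(Q)>\ell^{-s}$. Parents of heavy cubes are heavy, and sufficiently small cubes are not. So the root and the children of heavy cubes form a finite tree. It has

$$n_\ell\le Ck\min(\ell^{-d},\ell^s)$$

cubes of size $\ell$.

Process the tree upwards. A leaf receives the restriction of $\nu$, and any other cube receives what its children pass on. Each cube replaces what it receives by at most $D$ atoms with the same integrals of $\mathcal P$. It keeps the atoms of weight above $\ell^{-s}$ and passes on the others. What the root passes on is discarded.

A cube of size $\ell$ receives mass at most $C\ell^{-s}$. By (4.5), the kept atoms form a measure $\nu^*=\sum_{j=1}^Nw_j\delta_{x_j}$ with

$$\|\nu^*-\nu\|_h\le C\sum_\ell\sqrt{n_\ell}\le C\sqrt k,\qquad\sum_jw_j\le k.$$

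If atom $j$ was kept at size $\ell$, put $z_j=\max(\ell,1/\ell)$. For $z\ge1$ the construction gives:

(a) at most $Ckz^{-c}$ atoms have $z_j\ge z$, and in particular $N\le Ck$;

(b) a cube of size $\ell\ge1$ contains at most $C(\ell z)^d$ atoms with $z_j\le z$;

(c) $z_j^{-s}\le w_j\le Cz_j^s$.

*Step 2: finding cubes in which errors can be corrected.* For a cube $Q$ of size $\ell\ge1$, let

$$I(Q)=\{j:x_j\in Q,\ z_j\le\ell^{1/(2rd)}\}.$$

Call $Q$ *thick* if $I(Q)$ is non-empty and

$$\max_{j\in I(Q)}|\pi(x_j)|\ge\ell^{-1}\sup_Q|\pi|\qquad\text{for all }\pi\in\mathcal P.$$

If $Q$ is not thick, some $\pi$ with supremum one satisfies $|\pi|\le C/\ell$ on every cell containing an atom of $I(Q)$. By the second fact there are at most $C\ell^{d-1/r}$ such cells. Then (b) gives $\#I(Q)\le C\ell^{d-1/(2r)}$.

Sum over the $k\ell^{-d}$ cubes of size $\ell$, and use (a) for the atoms outside the sets $I(Q)$. We find that at most $Ck\ell^{-c}$ atoms lie in cubes of size $\ell$ that are not thick.

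Let $Q(j)$ be the smallest thick cube containing $x_j$, or the root if there is none. Let $\ell_j$ be its size. We have shown that $\#\{j:\ell_j>\ell\}\le Ck\ell^{-c}$. Together with (a), this gives

$$\sum_j\log(\ell_jz_j)\le Ck. \tag{4.6}$$

*Step 3: moving the atoms.* For a small constant $c_1$, define $\tau_j$ by

$$\tau_j^\beta=c_1(\ell_jz_j)^{-(d+s+2)}.$$

Let $A_j$ consist of the points in the cell of $x_j$ within distance $h\tau_j$ of $x_j$. Its volume is at least $c\tau_j^d/k$. Take arbitrary $y_j\in A_j$. For $Q$ of size $\ell\ge1$, put

$$e_Q=\sum_{j:Q(j)=Q}w_j(\delta_{y_j}-\delta_{x_j}).$$

By (b) and (c), summing over the dyadic values of $z_j$,

$$[e_Q]_Q\le\sum_{j:Q(j)=Q}w_j\tau_j^\beta\le Cc_1\ell^{-s-2}.$$

Let $Q$ be thick. For small $c_1$, the gradient bound gives $\max_{j\in I(Q)}|\pi(y_j)|\ge(2\ell)^{-1}\sup_Q|\pi|$. Hence

$$|e_Q\pi|\le Cc_1\ell^{-s-1}\max_{j\in I(Q)}|\pi(y_j)|,\qquad\pi\in\mathcal P.$$

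By the Hahn–Banach theorem there are numbers $b_{Qj}$, $j\in I(Q)$, such that

$$e_Q\pi=\sum_jb_{Qj}\pi(y_j)\quad(\pi\in\mathcal P),\qquad\sum_j|b_{Qj}|\le Cc_1\ell^{-s-1}.$$

Set all other $b_{Qj}$ to zero, and let $w_j'=w_j-\sum_Qb_{Qj}$. For $j\in I(Q)$ we have $w_j\ge\ell^{-s}$, so $|b_{Qj}|\le Cc_1w_j/\ell$. Summing over sizes gives $|w_j'-w_j|\le w_j/2$ when $c_1$ is small.

Now

$$\sum_jw_j'\delta_{y_j}-\nu^*=\sum_Q\Big(e_Q-\sum_jb_{Qj}\delta_{y_j}\Big).$$

Every term on the right annihilates $\mathcal P$, except possibly that of the root. By (4.5), the sum has $\|\cdot\|_h$-norm at most $C\sqrt k\sum_{\ell\ge1}\ell^{-1}\le C\sqrt k$, since $\ell$ runs over powers of two.

*Step 4: varying the weights.* We turn entropy into volume, as in Kuelbs and Li (1993). Keep the $y_j$ fixed. The linear map $\xi\mapsto\sum_j\xi_jw_j'\delta_{y_j}$ sends $[-\frac14,\frac14]^N$ to signed measures of total variation at most $k$. By (2.1), these are covered by $e^{Ck}$ balls of $\|\cdot\|_h$-radius $\sqrt k$.

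The preimage of one ball has volume at least $2^{-N}e^{-Ck}$. Subtracting one of its points gives a subset of $[-\frac12,\frac12]^N$ of the same volume, on which the map has norm at most $2\sqrt k$. Put $u_j=w_j'(1+\xi_j)$. For every $(y_j)\in\prod_jA_j$, the set

$$\Big\{u\in\prod_j[w_j/4,3w_j]:\Big\|\sum_ju_j\delta_{y_j}-\nu\Big\|_h\le C\sqrt k\Big\}$$

therefore has volume at least $e^{-Ck}\prod_jw_j$.

*Step 5: the Poisson probability.* By (b), the numbers $\gamma_j=cz_j^{-d-1}$ satisfy $\sum_j\gamma_j1_{A_j}\le1$ for small $c$. Split the Poisson process into $N$ independent processes, whose intensities are the original one multiplied by $\gamma_j1_{A_j}(y)$, and an independent remainder.

Require the remainder to be empty and the $j$th process to consist of one point $(u_j,y_j)$, with $u$ in the set from Step 4. The total intensity is at most $Ck$. So this event has probability at least

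$$e^{-Ck}\prod_j\big(c\rho\,\gamma_j\tau_j^d\,w_j^{1+|\alpha|}e^{-6w_j}\big)\ge e^{-Ck}\rho^N\prod_j(\ell_jz_j)^{-C}.$$

The lemma follows from (4.6) and $N\le Ck$. □

### 4.3. Proof of Lemma 4.2

For a cell $Q$, choose a measure $\nu_Q\le\nu|_Q$ with mass exactly $q_Q$ in each subcube. Let $\pi\in\mathcal P$ be non-negative on $\bar Q$ with maximum one. For large $b$, the gradient bound gives $\pi\ge\frac12$ on an entire subcube. Hence

$$\nu_Q\pi\ge q_Q/2\ge\lambda|_Q\,\pi.$$

So $\nu_Q-\lambda|_Q$ is a positive functional on $\mathcal P\subset C(\bar Q)$. Since $\mathcal P$ contains the constants, it extends to a measure $\nu_Q'$ on $\bar Q$.

Put $\nu'=\nu+\sum_Q(\nu_Q'-\nu_Q)$, which is positive. Each $\nu_Q'+\lambda|_Q-\nu_Q$ annihilates $\mathcal P$ and has total variation at most $2b^d$. Now apply (4.5). □

### 4.4. Proof of Theorem 2.2

By definition, $n\varepsilon_n^2=\varepsilon_n^{-d/m}L(\delta_n)$. By (2.2),

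$$L(\delta_n)\ge L(\varepsilon_n)\ge\max\{1,L(\delta_n)-C\log L(\delta_n)\}\ge cL(\delta_n).$$

Restrict the denominator of the posterior to $B(P_0,\varepsilon_n)$ and use Theorem 2.1(i). On the event in Assumption 2.1 we obtain, for all measurable $E$ simultaneously,

$$\Pi(E\mid X^n)\le e^{Cn\varepsilon_n^2+2\Delta_n}\int_Ee^{-cn\|P-P_0\|^2}\,d\Pi(P). \tag{4.7}$$

For large $M$, the posterior mass outside $B(P_0,M\varepsilon_n)$ is thus at most $e^{-n\varepsilon_n^2}=o(\varepsilon_n^2)$, with probability as close to one as we wish. The parameter space is bounded, so (i) follows.

Theorem 2.1(ii) gives $\varphi(\varepsilon_n/M)\ge cM^{d/m}n\varepsilon_n^2$ for $M\ge1$. Inserting this in (4.7) proves (ii), where the last statement uses Lemma 4.3.

In (iii) we have $\varepsilon_n\asymp\delta_n$, so (i) gives $\hat r_n=O_{\Pr}(\delta_n)$. For the lower bound we follow the approach of Rousseau and Szabó (2020). For large $M$, with probability close to one, $\Delta_n\le Mn\delta_n^2$ and $\hat P_n\in B(P_0,M\delta_n)$. On this event (4.7) and Theorem 2.1(iii) give

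$$\Pi(B(\hat P_n,\eta\delta_n)\mid X^n)\le\exp\{(C+2M-A)n\delta_n^2\}.$$

For large $A$ this tends to zero, so $\hat r_n\ge\eta\delta_n$ eventually. Together with (i), this proves (2.3). □

### 4.5. Proof of Theorem 3.1(ii)

Now $\varepsilon_n/\delta_n\to\infty$, so $\Delta_n=o_{\Pr}(n\varepsilon_n^2)$. The preceding proof then works with a fixed constant $M$. With probability tending to one, the posterior has mass at most $2e^{-n\varepsilon_n^2}$ outside the shell

$$\varepsilon_n/M\le\|P-P_0\|\le M\varepsilon_n.$$

For a distribution $\varpi$ on the parameter space, put $v(\varpi)=\iint\|P-P'\|^2\,d\varpi(P)\,d\varpi(P')$. It suffices to show that the posterior conditioned on $B_n=B(P_0,M\varepsilon_n)$ has $v=o_{\Pr}(\varepsilon_n^2)$. The same then holds for the full posterior. Consequently $\hat r_n=o_{\Pr}(\varepsilon_n)$, whereas $\|\hat P_n-P_0\|\ge\varepsilon_n/(2M)$ with probability tending to one.

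We use a leave-one-out identity of the type found in Watanabe (2010). Let $\xi_1,\xi_2,\dots$ be i.i.d. observations with likelihood ratios $R_P(\xi_i)$, and let $\zeta_P(\xi_i)$ be centred variables. Let $\varpi_N$ be the posterior from $N$ observations, conditioned on $B_n$. Write $\langle\cdot\rangle$, cov and var for moments under $\varpi_{N-1}$, with $\zeta$ and $R$ evaluated at $\xi_N$. By symmetry, and because $\mathrm E\langle\zeta\rangle=0$,

$$\mathrm E\,\frac{\operatorname{cov}(\zeta,R)}{\langle R\rangle}=\frac1N\,\mathrm E\int\sum_{i\le N}\zeta_P(\xi_i)\,d\varpi_N(P). \tag{4.8}$$

In each application $N\asymp n$ and the sum satisfies (3.1). So the right side is

$$O\big(n^{-1/2}\varepsilon_n^{1-d/(2m)}\big)=o(\varepsilon_n^2).$$

*Laplace mixtures.* Take $N=n+1$ and $\zeta=R-1$. Since $\langle R\rangle\le e$, the left side of (4.8) is at least $c\,\mathrm Ev(\varpi_n)$. This proves the claim.

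*White noise.* The observation is sufficient for $n$ independent copies with unit noise level. Take $N=n+1$ and $\zeta_P=\int g\,dW$. Then $R_P=\exp(\zeta_P-\frac12[\zeta_P])$ with $[\zeta_P]=\|g\|_2^2$.

Uniformly on $B_n$, the variables $|\zeta_P|/\varepsilon_n$ and $[\zeta_P]/\varepsilon_n^2$ have a bounded exponential moment. Hence, in every $L^p$ with $p<\infty$,

$$\zeta_P=O(\varepsilon_n),\qquad R_P-1-\zeta_P=O(\varepsilon_n^2),\qquad1/R_P=O(1). \tag{4.9}$$

We have

$$\frac{\operatorname{cov}(\zeta,R)}{\langle R\rangle}-\operatorname{var}\zeta=\frac{\operatorname{cov}(\zeta,R-1-\zeta)+\langle1-R\rangle\operatorname{var}\zeta}{\langle R\rangle}.$$

Condition on $\varpi_{N-1}$, and use $1/\langle R\rangle\le\langle1/R\rangle$, Hölder's inequality and (4.9). The right side has expectation $O(\varepsilon_n^3)$. Since $\mathrm E(\zeta_P-\zeta_{P'})^2\asymp\|P-P'\|^2$, it follows that

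$$\mathrm Ev(\varpi_{N-1})\lesssim\mathrm E\operatorname{var}\zeta=o(\varepsilon_n^2). \tag{4.10}$$

*Ergodic diffusion.* Let $\xi_i$ be the successive cycles of the path from $0$ to $1$ and back to $0$. They are i.i.d. Their duration $\tau$ has an exponential moment, because the drift is constant and inward outside $[0,1]$. By Tanaka's formula, so does $\mathcal L_\tau^x$, uniformly in $x$.

Take $\zeta_P=\int_0^\tau g(X_t)\,dW_t$, with quadratic variation $[\zeta_P]=\int g^2(x)\mathcal L_\tau^x\,dx$. Jensen's inequality and the bound $\mathrm Ee^{z\zeta_P}\le(\mathrm Ee^{2z^2[\zeta_P]})^{1/2}$ give the exponential moments needed for (4.9). Lemma 4.4 gives (3.1) for the sum over $N$ cycles. Finally, $\mathrm E\mathcal L_\tau^x$ is proportional to the invariant density. Thus (4.10) holds here too.

It remains to pass from cycles to the fixed time $n$. Take $N-1=\lfloor(n-n^{3/5})/\mathrm E\tau\rfloor$. With probability tending to one, cycle $N-1$ ends between times $n-2n^{3/5}$ and $n$. Condition on the path up to its end, and let $R_P'$ be the likelihood ratio of the remaining piece.

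By (3.3), the Kullback–Leibler divergence of that piece is $O(n^{3/5}\varepsilon_n^2)$, uniformly on $B_n$. This tends to zero, since $\varepsilon_n\lesssim(\log n/n)^{1/3}$. By Pinsker's inequality, $\int|R_P'-1|\,d\varpi_{N-1}\to0$ in probability. So the conditioned posterior at time $n$ is within $o_{\Pr}(1)$ of $\varpi_{N-1}$ in total variation. Both are carried by $B_n$, so their values of $v$ differ by $o_{\Pr}(\varepsilon_n^2)$. □

**Remark (fixed precision).** The same proofs give the last row of the table in Section 1. Let $\alpha=0$ and let $a$ be fixed. In the proof of Theorem 2.1(i), take $\rho=a/k$ and use $J(P_1)\lesssim\log k$ to obtain (4.1). In the proof of (ii), the event $E_1$ alone has probability at most $2^k(Ca/k)^{\kappa k}$. So $\varphi(\varepsilon)\asymp\varepsilon^{-d/m}\log(1/\varepsilon)$ at every non-singular $P_0$. The two-sided rate bound and the non-coverage conclusion then follow as above, with $L(\varepsilon)=\log(e/\varepsilon)$.

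### 4.6. Two technical results

**Lemma 4.3.** *Let $J_0(\varepsilon)=\inf_{P\in B(P_0,\varepsilon)}J(P)$. Then (2.2) holds, $J_0(\varepsilon)\le\psi(c\varepsilon)$ for $\varepsilon\le1$, and $J_0(\varepsilon)\uparrow J(P_0)$ as $\varepsilon\downarrow0$. If $P_0$ vanishes on an open subcube, then $J_0(\varepsilon)\ge c\,\psi(C\varepsilon)$.*

*Proof.* If $P\in B(P_0,\varepsilon)$ has absolutely continuous density $p$, then $(1-t)P_0+tP$ lies in $B(P_0,t\varepsilon)$ and has density at least $tp$. This gives $e+J_0(t\varepsilon)\le t^{-C}(e+J_0(\varepsilon))$, which proves (2.2). Mixing $P_0$ with Lebesgue measure gives $J_0(\varepsilon)\le\psi(c\varepsilon)$.

Jensen's inequality gives $J(P)\ge k^{-1}\sum_i\psi(kP(\bar Q_i))$. Convergence in norm implies weak convergence, so by the portmanteau theorem

$$\lim_{\varepsilon\downarrow0}J_0(\varepsilon)\ge k^{-1}\sum_i\psi(kP_0(\bar Q_i)).$$

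Let $h\to0$. Lebesgue's differentiation theorem and Fatou's lemma show that the limit is at least $J(P_0)$. The reverse inequality is trivial.

If $P_0$ vanishes on an open subcube, testing against a bump function shows that every $P\in B(P_0,\varepsilon)$ gives mass at most $C\varepsilon$ to a fixed smaller cube. Jensen's inequality on that cube proves the last claim. □

**Lemma 4.4.** *For bounded measurable $g$ on $[0,1]$, let $Z(g)$ be the terminal value of a continuous local martingale starting at zero. Suppose that it is linear in $g$ and has quadratic variation $\int g^2(x)l(x)\,dx$, where $\sup_x\mathrm El(x)^3\le Cn^3$. Then a version of $Z$ satisfies*

$$\mathrm E\sup\{|Z(g)|:\ \|g\|_2\le\varepsilon,\ g\text{ has variation at most }C\}\lesssim\sqrt{n\varepsilon},\qquad0<\varepsilon\le C.$$

*Proof.* Let $g_{ji}$ be the Haar coefficients of $g$, and $Z_{ji}$ the values of $Z$ at the Haar functions. The Burkholder–Davis–Gundy and Jensen inequalities give $\mathrm EZ_{ji}^6\lesssim n^3$. The series $\sum g_{ji}Z_{ji}$ converges to $Z(g)$ in mean square, and we use it as our version. Bounded variation gives $\sum_i|g_{ji}|\lesssim2^{-j/2}$.

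Choose $j_0$ with $2^{j_0}\asymp1/\varepsilon$. By the Cauchy–Schwarz inequality, the constant term and the levels up to $j_0$ contribute at most $C\varepsilon\sqrt{n2^{j_0}}$ in mean.

For $j>j_0$ put $t_j=\sqrt n\,2^{3(j-j_0)/8}$. Level $j$ contributes at most

$$Ct_j2^{-j/2}+\varepsilon\Big(\sum_iZ_{ji}^21\{|Z_{ji}|>t_j\}\Big)^{1/2}.$$

The mean of this is bounded by

$$Ct_j2^{-j/2}+C\varepsilon(2^jn^3t_j^{-4})^{1/2}\lesssim\sqrt{n\varepsilon}\,2^{-(j-j_0)/8},$$

which is summable over $j$. □

## References

Bayer, C. and Teichmann, J. (2006) The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, **134**, 3035–3040.

Birman, M.Š. and Solomjak, M.Z. (1967) Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, **73**, 331–355.

Brudnyi, Yu.A. and Ganzburg, M.I. (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, **7**, 345–356.

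Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, **2**, 1281–1299.

Chakraborty, M. and Ghosal, S. (2021) Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.*, **49**, 1011–1028.

Dupont, T. and Scott, R. (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, **34**, 441–463.

Edmunds, D.E. and Triebel, H. (1996) *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge: Cambridge University Press.

Escobar, M.D. and West, M. (1995) Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.*, **90**, 577–588.

Feng, S. (2007) Large deviations for Dirichlet processes and Poisson–Dirichlet distribution with two parameters. *Electron. J. Probab.*, **12**, 787–807.

Gao, F. and van der Vaart, A.W. (2016) Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electron. J. Stat.*, **10**, 608–627.

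Ghosal, S. and van der Vaart, A.W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233–1263.

Jongbloed, G., van der Meulen, F.H. and Pang, L. (2021) Bayesian estimation of a decreasing density. *Braz. J. Probab. Stat.*, **35**. arXiv:1801.02539.

Kuelbs, J. and Li, W.V. (1993) Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, **116**, 133–157.

Lijoi, A., Mena, R.H. and Prünster, I. (2007) Controlling the reinforcement in Bayesian non-parametric mixture models. *J. Roy. Statist. Soc. Ser. B*, **69**, 715–740.

Martin, R. (2019) Empirical priors and posterior concentration rates for a monotone density. *Sankhyā A*, **81**. arXiv:1706.08567.

Miller, J.W. and Harrison, M.T. (2018) Mixture models with a prior on the number of components. *J. Amer. Statist. Assoc.*, **113**, 340–356.

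Pitman, J. and Yor, M. (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, **25**, 855–900.

Rousseau, J. and Scricciolo, C. (2024) Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.*, **52**, 1691–1715.

Rousseau, J. and Szabó, B. (2020) Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, **48**, 2155–2179.

Salomond, J.-B. (2014) Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.*, **8**, 1380–1404.

Scricciolo, C. (2014) Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.*, **9**, 475–520.

van der Meulen, F.H., van der Vaart, A.W. and van Zanten, J.H. (2006) Convergence rates of posterior distributions for Brownian semimartingale models. *Bernoulli*, **12**, 863–888.

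van der Vaart, A.W. and van Zanten, J.H. (2008) Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, **36**, 1435–1463.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer-Verlag.

van Zanten, J.H. (2003) On uniform laws of large numbers for ergodic diffusions and consistency of estimators. *Statist. Inference Stochastic Process.*, **6**, 199–213.

Watanabe, S. (2010) Equations of states in singular statistical estimation. *Neural Networks*, **23**, 20–34.
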